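\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{On the Convergence of Tsetlin Machines in the One-Bit Case: A Proof by Counting Coin Tosses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The Tsetlin Machine (TM) learns logical clauses from randomized rewards and penalties. Zhang, Jiao, Granmo, and Goodwin proved that a TM with one clause learns the IDENTITY and NOT operators from noise-free data. Their proof lists eight training scenarios and combines them into four Markov chains. In this article, we give a proof that needs neither the scenarios nor the chains. The feedback rules reduce to one identity, in which the random term is a coin toss whose bias does not depend on the state of the machine. Convergence then follows in a few lines, for every memory depth and every initial state, because the coin shows both faces infinitely often. The same lines bound the expected learning time. The identity also yields the known thresholds on the granularity parameter for noisy data.
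\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

The Tsetlin Machine (TM), introduced by Granmo~\cite{granmo}, is a classifier built from conjunctive clauses. Each literal of each clause is managed by a Tsetlin Automaton (TA)~\cite{tsetlin}, a bounded counter that decides whether the literal is used. The feedback to one TA depends on the value of the whole clause, so the TAs are coupled, and a convergence proof has to control this coupling.

Zhang, Jiao, Granmo, and Goodwin~\cite{zhang} did so for one clause and one input bit. Their Theorem~1 states that, on noise-free data, the clause converges to the IDENTITY operator, with NOT following by symmetry. They work out the transitions of both TAs in eight scenarios, merge the sixteen results into four Markov chains, and read off the limit from these chains. Each chain describes one TA while the action of the other is frozen.

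Later articles carry this quasi-stationary method, with more cases, to XOR~\cite{xor} and to AND and OR~\cite{andor}. The article~\cite{xor} also examines the absorbing states of a joint Markov chain numerically, and~\cite{kbit} extends the theory to $k$ bits. Belaid et al.~\cite{pcl} treat general conjunctions, but for a different algorithm, whose feedback ignores the clause value. To our knowledge, the proof in~\cite{zhang} has remained the simplest one for the one-bit theorem.

We give a simpler proof. Its starting point is that every step of a TA, in the direction of excluding its literal, equals
\[
\text{coin toss}\;-\;\text{clause value}\times\ind{\text{literal}=\text{label}}.
\]
On noise-free data, one literal always equals the label and the other never does. It then only remains to count coin tosses. No Markov chain is formed, no action is frozen, and no absorption theorem is invoked.

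Two ingredients come from earlier work. The order of the argument, in which the wrong literal leaves before the right one settles, is that of~\cite{zhang}. Writing the update as a clipped sum is also standard: see \cite[Sec.~3.3]{cotm} and~\cite{pcl}, where the sum has three feedback terms, each depending on the clause. What we add is the regrouping into a state-independent coin and a single deterministic term, and the proof that results from it.

Section~\ref{sec:review} defines the machine. Section~\ref{sec:main} contains the proof and a short application to noisy data. Section~\ref{sec:conclusions} concludes.

\section{Review of the Tsetlin Machine}\label{sec:review}

We use the one-bit model of~\cite{zhang} without change.

\subsection{Tsetlin Automata (TAs)}

A TA of depth $N\ge1$ has a state $S\in\{1,\dots,2N\}$. Its action is Include if $S\le N$ and Exclude if $S>N$. Under Include, a reward is a step of $-1$ and a penalty is a step of $+1$. Under Exclude, the signs are reversed. Inaction is a step of $0$. The step is added to $S$, unless the result would leave $\{1,\dots,2N\}$, in which case $S$ stays where it is.

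\subsection{Tsetlin Machines (TMs)}

An input $x\in\{0,1\}$ has the literals $\ell_1=x$ and $\ell_2=\neg x$. The literal $\ell_k$ is managed by $\mathrm{TA}_k$, whose state is $S_k$. The clause is the conjunction of the included literals, and $C$ denotes its value on the current input. During training, the empty clause has value $1$.

\subsection{The TM Game for Learning Patterns}

In each round, a sample $(x,y)\in\{0,1\}^2$ is drawn from a fixed distribution, independently of the past, and $C$ is evaluated. Using fresh randomness, each TA then draws one of the rows of Table~\ref{tab:feedback} that apply to it, and receives the feedback listed under its action. Here $s\ge1$ is the granularity parameter. We write $c=P(x=1)$.

\begin{table}[h]
\centering
\caption{Type I ($y=1$) and Type II ($y=0$) Feedback for $\mathrm{TA}_k$, as given in \cite[Tables 1 and 2]{zhang}. The combination $C=1$, $\ell_k=0$ cannot occur under Include.}
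\label{tab:feedback}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cclcll}
\toprule
Row & $y$ & Condition & Probability & Include & Exclude\\
\midrule
1 & 1 & $C\ell_k=1$ & $1/s$ & inaction & inaction\\
2 & 1 & $C\ell_k=1$ & $(s-1)/s$ & reward & penalty\\
3 & 1 & $C\ell_k=0$ & $1/s$ & penalty & reward\\
4 & 1 & $C\ell_k=0$ & $(s-1)/s$ & inaction & inaction\\
\midrule
5 & 0 & $C=1,\ \ell_k=0$ & $1$ & --- & penalty\\
6 & 0 & otherwise & $1$ & inaction & inaction\\
\bottomrule
\end{tabular}
\end{table}

\section{Analytical Procedure and Main Results}\label{sec:main}

In each round, let $z_k=1$ if $\mathrm{TA}_k$ draws row 1 or row 3, and let $z_k=0$ otherwise. Then $z_k\le y$. Given the sample and all earlier rounds, $z_k=1$ has probability $y/s$, whatever the states are. Hence, for each $k$, the triples $(x,y,z_k)$ of successive rounds are independent and identically distributed (i.i.d.), and $z_k$ is a coin with bias
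\[
\theta=P(y=1)/s .
\]

\begin{lemma}\label{lem:step}
The step of $\mathrm{TA}_k$ is $z_k-C\cdot\ind{\ell_k=y}$.
\end{lemma}

\noindent{\bf Proof:} In rows 1 to 6, the values of $z_k$ are $(1,0,1,0,0,0)$, the values of $C\cdot\ind{\ell_k=y}$ are $(1,1,0,0,1,0)$, and the steps are $(0,-1,1,0,-1,0)$. \hfill$\blacksquare$

\subsection{The noise-free case}

The following is Theorem~1 of~\cite{zhang}.\footnote{The hypothesis $s>1$ appears in the proof in~\cite{zhang}. The statement there says ``surely'', which means almost surely, as in its restatement in~\cite{xor}. A null set must be excepted: an empty clause stays empty on a run with $x=y=z_1=1$ in every round.}

\begin{theorem}\label{thm:main}
Let $y=x$ for every sample, and let $c\in(0,1]$ and $s>1$. For every depth $N\ge1$ and all initial states, almost surely the clause is $x$ from some round on.
\end{theorem}

\noindent{\bf Proof:} Since $\theta=c/s\in(0,1)$, almost surely each of the coins $z_1,z_2$ shows both faces infinitely often. Fix such a run. As $\ell_1=y\ne\ell_2$, Lemma~\ref{lem:step} says that
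\[
S_1\text{ has step }z_1-C,\qquad S_2\text{ has step }z_2 .
\]
Thus $S_2$ never decreases, and after $N$ rounds with $z_2=1$, the literal $\neg x$ is excluded forever.

From then on, the clause is $x$ or empty, so $C\ge x=y\ge z_1$ and $S_1$ never increases. While $x$ is excluded, we have $C=1$, so every round with $z_1=0$ lowers $S_1$. After at most $N$ such rounds, $x$ is included forever. \hfill$\blacksquare$

\medskip
The proof of the main theorem is now complete. The rest of this section records by-products.

\begin{remark}[NOT]\normalfont
If $y=\neg x$ and $c\in[0,1)$, then exchanging the two literals shows that the clause converges almost surely to $\neg x$.
\end{remark}

\begin{remark}[Learning time]\normalfont
The proof waits for $N$ ones of $z_2$ and then for $N$ zeros of $z_1$. The expected number of rounds until the clause is permanently correct is therefore at most
\[
\frac{N}{\theta}+\frac{N}{1-\theta}=\frac{Ns^2}{c(s-c)} .
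\]
If both TAs start in Exclude, as in the training procedure of~\cite{zhang}, the first wait disappears. The learning time is then exactly the waiting time for $S_1(0)-N$ zeros of $z_1$, where $S_1(0)$ is the initial state.
\end{remark}

\begin{remark}[Exact range]\normalfont
Only $0<\theta<1$ was used, so the theorem also holds for $s=1$ and $0<c<1$. It holds for no other parameters. If $\theta=0$, then an included $\neg x$ stays included, and if $\theta=1$, then an empty clause stays empty.
\end{remark}

\subsection{The noisy case}

Now let $P(y=1\mid x=1)=a$ and $P(y=1\mid x=0)=b$, with $a,b,c\in(0,1)$, so that $\theta=(ac+b(1-c))/s$. Separately from their theorem, Zhang et al.\ find the values of $s$ for which each clause is a possible limit \cite[Table~4]{zhang}. They freeze one TA and let $N\to\infty$ in the stationary distribution of the other. Lemma~\ref{lem:step} gives the same conditions for the coupled TAs. The underlying balance between the frequency of a pattern and $1/s$ goes back to the equilibrium analysis in~\cite{granmo}.

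We model infinite depth directly. The states range over all integers, the action is Include when $S_k\le0$, and every step is carried out. For each of the four possible clauses $K$, put
\[
w_k=P\bigl(K(x)=1,\ \ell_k=y\bigr).
\]
Call $K$ \emph{stable} if $w_k>\theta$ for each literal that it includes and $w_k<\theta$ for each literal that it excludes.

\begin{proposition}\label{prop:noisy}
Let the depth be infinite. If $K$ is stable and is the initial clause, then the probability that the clause never changes tends to $1$ as $\min_k|S_k(0)|\to\infty$. If $K$ is not stable, then from any initial states, the clause converges to $K$ with probability $0$.
\end{proposition}

\noindent{\bf Proof:} Let $W_k(t)$ be the sum of $z_k-K(x)\ind{\ell_k=y}$ over the first $t$ rounds. This is a random walk with i.i.d.\ steps in $\{-1,0,1\}$ of mean $\theta-w_k$. The step $+1$ has probability at least $P(y=1,\ell_k=0)/s>0$. Almost surely, such a walk is bounded above if and only if its mean is negative, and bounded below if and only if its mean is positive. For nonzero mean, this follows from the strong law of large numbers. For zero mean, it holds because the simple symmetric random walk visits every integer~\cite{durrett}.

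By Lemma~\ref{lem:step}, $S_k$ and $W_k$ take the same steps while the clause is $K$. Convergence to $K$ thus forces $W_k$ to be bounded above for the included literals and below for the excluded ones. If $K$ is not stable, this has probability $0$. If $K$ is stable, these bounds are almost surely finite, and the clause never changes when each $|S_k(0)|$ exceeds the absolute value of the corresponding bound. \hfill$\blacksquare$

\medskip
Table~\ref{tab:noisy} evaluates the conditions. Solved for $s$, its first three rows give the intervals of \cite[Table~4]{zhang}. Proposition~\ref{prop:noisy} identifies the possible limits under noise. It does not assert convergence from every initial state.

\begin{table*}[t]
\centering
\caption{Stable clauses in the noisy case, where $\theta=(ac+b(1-c))/s$.}
\label{tab:noisy}
\begin{tabular}{lllll}
\toprule
Clause $K$ & $w_1$ & $w_2$ & Stable if and only if & In the notation of~\cite{zhang}\\
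\midrule
empty & $ac+(1-b)(1-c)$ & $(1-a)c+b(1-c)$ & $\max(w_1,w_2)<\theta$ & $s<\min(s_1,s_4)$\\
$x$ & $ac$ & $(1-a)c$ & $w_2<\theta<w_1$ & $s_2<s<s_6$\\
$\neg x$ & $(1-b)(1-c)$ & $b(1-c)$ & $w_1<\theta<w_2$ & $s_5<s<s_3$\\
$x\wedge\neg x$ & $0$ & $0$ & never & ---\\
\bottomrule
\end{tabular}
\end{table*}

\section{Conclusions}\label{sec:conclusions}

The convergence of a one-clause TM to IDENTITY or NOT follows from one identity for the step of a TA, together with the fact that a coin with bias in $(0,1)$ shows both faces infinitely often. The argument covers every depth and every initial state, determines the exact parameter range, and bounds the expected learning time linearly in the depth. Lemma~\ref{lem:step} holds unchanged for a clause over any number of input bits, so it may also shorten the case analyses for the binary operators.

\begin{thebibliography}{9}

\bibitem{granmo}
O.-C. Granmo, ``The Tsetlin Machine -- A game theoretic bandit driven approach to optimal pattern recognition with propositional logic,'' arXiv:1804.01508, 2018.

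\bibitem{tsetlin}
M.~L. Tsetlin, ``On behaviour of finite automata in random medium,'' \emph{Avtomat. i Telemekh.}, vol.~22, no.~10, pp.~1345--1354, 1961.

\bibitem{zhang}
X.~Zhang, L.~Jiao, O.-C. Granmo, and M.~Goodwin, ``On the convergence of Tsetlin Machines for the IDENTITY- and NOT operators,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~44, no.~10, pp.~6345--6359, 2022. Table numbers refer to arXiv:2007.14268.

\bibitem{xor}
L.~Jiao, X.~Zhang, O.-C. Granmo, and K.~D. Abeyrathna, ``On the convergence of Tsetlin Machines for the XOR operator,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~45, no.~5, pp.~6072--6085, 2023. arXiv:2101.02547.

\bibitem{andor}
L.~Jiao, X.~Zhang, and O.-C. Granmo, ``On the convergence of Tsetlin Machines for the AND and the OR operators,'' arXiv:2109.09488, 2021.

\bibitem{kbit}
X.~Zhang, L.~Jiao, and O.-C. Granmo, ``Convergence analysis of Tsetlin Machines under noise-free and noisy training conditions: From 2 bits to $k$ bits,'' in \emph{Proc. ICLR}, 2026.

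\bibitem{pcl}
M.-B. Belaid, J.~Sharma, L.~Jiao, O.-C. Granmo, P.-A. Andersen, and A.~Yazidi, ``Generalized convergence analysis of Tsetlin automaton based algorithms: A probabilistic approach to concept learning,'' in \emph{Proc. AAAI}, 2025, pp.~15524--15531. Preprint: arXiv:2310.02005.

\bibitem{cotm}
S.~Glimsdal and O.-C. Granmo, ``Coalesced multi-output Tsetlin Machines with clause sharing,'' arXiv:2108.07594, 2021.

\bibitem{durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
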